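# HOW FAR THE MINIMUM TOTAL POWER DETERMINES THE INTERFERENCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an inverse problem for the axiomatic interference model: what does the minimum total power, as a function of the SINR targets, reveal about the interference functions? We assume that no user interferes with itself, and that interference between two users is either absent, or mutual and impossible to null. Each interference function can then be recovered up to a scaling of its arguments. It follows that log-convexity of the interference functions, known to be sufficient for log-convexity of the minimum total power, is also necessary. Furthermore, two systems with the same minimum power coincide unless some pair of users interacts exactly linearly. For Lipschitz interference functions that are concave, convex, or additive in the noise, at most $K!$ systems of $K$ users share one minimum power function, and this bound is attained. If, in addition, the network is connected and its coupling gains are generic, then the only ambiguity is the uplink–downlink duality of linear systems.

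## 1. INTRODUCTION

Interference functions describe the physical layer of a wireless network by a few axioms [1, 2]. A resource allocation scheme often sees only the resulting quality-of-service (QoS) region and the power needed at each of its points. Different systems can look identical from this viewpoint. The standard example is uplink–downlink duality: a linear system and its transpose need the same total power for all targets [3, 4].

In this paper we ask how much information is lost. In particular, can a nonlinear system have a dual? And can the QoS region be convex without the log-convexity assumed by Boche, Schubert, Stańczak and Wiczanowski [2]?

Earlier work on convexity mostly proceeds from the interference functions to the region [2, 5, 6]. The necessity results [7, 8] concern the QoS mapping or the change of variables, and require convexity for a whole class of channels. Our converse concerns one given system. For linear systems, the uniqueness question is closely related to the description of matrices with equal principal minors [9, 10, 11]. That theory is algebraic, whereas the functions considered here need not even be differentiable. Proofs are collected after Section 5.

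Products, exponentials and inequalities of vectors are componentwise, and $e_l$ is the $l$th unit vector.

**Interference Model.** There are $K$ users with powers $p\in\mathbb R_+^K$ and noise power $\sigma^2$. User $k$ experiences the interference $\mathcal I_k(p,\sigma^2)\ge0$. We write
$$\mathcal I_k(p)=\mathcal I_k(p,1),\qquad \underline{\mathcal I}_k(p)=\mathcal I_k(p,0),\qquad V_{kl}=\underline{\mathcal I}_k(e_l).$$

**Definition 1.** A *system* is a tuple $\mathcal I=(\mathcal I_1,\dots,\mathcal I_K)$ with the following properties.

- A1: $\mathcal I_k$ is continuous on $\mathbb R_+^{K+1}$.
- A2: $\mathcal I_k(\mu p,\mu\sigma^2)=\mu\,\mathcal I_k(p,\sigma^2)$ for $\mu>0$.
- A3: $\mathcal I_k$ is nondecreasing in $p$.
- A4: $\mathcal I_k$ is strictly increasing in $\sigma^2$.
- A5: $\mathcal I_k$ does not depend on $p_k$.
- A6: If $\mathcal I_k$ depends on $p_l$, then $V_{lk}>0$.

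Axioms A1–A4 are those of [2]. By A6, two users either do not affect each other, or are *coupled*, meaning $V_{kl},V_{lk}>0$. The coupled pairs form the *coupling graph*.

An example is receive beamforming with positive definite channel covariances $\Sigma_l$,
$$\mathcal I_k(p,\sigma^2)=\min_{\|z\|=1}\frac{\sigma^2+\sum_{l\ne k}p_l\,z^H\Sigma_l z}{z^H\Sigma_k z}.\tag{1}$$
Rank-one channels, where an interferer can be nulled, generally violate A6.

## 2. RECONSTRUCTION FROM THE ACHIEVABLE REGION

We take $\sigma^2=1$ as the unit of power. For SINR targets $\gamma\ge0$, let
$$P(\gamma)=\inf\Big\{\sum_kp_k:\ p\ge\gamma\,\mathcal I(p)\Big\},\qquad C(\gamma)=\inf_{p>0}\max_k\frac{\gamma_k\mathcal I_k(p)}{p_k}.$$
The targets are *feasible* if $P(\gamma)<\infty$, which is equivalent to $C(\gamma)<1$ [2, Thm. 1].

By A5, $P(te_k)=t\,\mathcal I_k(0)$, so $P$ determines $\mathcal I_k(0)$. Dividing $\mathcal I_k$ by this constant only rescales $\gamma_k$. We therefore assume $\mathcal I_k(0)=1$ throughout, and $V$ refers to this normalization. The system is *linear* if $\mathcal I(p)=\mathbf 1+Vp$.

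**Definition 2.** Two systems $\mathcal I,\tilde{\mathcal I}$ are *equivalent* if $P=\tilde P$.

Equivalent systems have the same achievable region under every total power constraint. A single interference function can be isolated by giving one user a large target and all others small ones.

**Theorem 1.** *Fix a user $k$ of a system and a vector $x>0$. Put $\gamma_k^t=t$, $\gamma_l^t=x_l/t$ for $l\neq k$, and $v=(V_{lk}x_l)_l$. Then*
$$\lim_{t\to\infty}\frac{P(\gamma^t)}t=\inf\{y>0:\mathcal I_k(v,1/y)\le1\},\qquad \lim_{t\to\infty}C(\gamma^t)^2=\underline{\mathcal I}_k(v).\tag{2}$$
*Equivalent systems have the same coupling graph and satisfy*
$$\tilde{\mathcal I}_k(p,\sigma^2)=\mathcal I_k\big((a_{kl}p_l)_l,\sigma^2\big),\qquad a_{kl}a_{lk}=1,\tag{3}$$
*where $a_{kl}=\tilde V_{kl}/V_{kl}$ for coupled pairs and $a_{kl}=1$ otherwise.*

## 3. NECESSITY OF LOG-CONVEXITY

In this section the QoS is the logarithm of the SINR, so the unconstrained region is $\mathcal Q=\{Q:C(e^Q)<1\}$. We call $F$ *log-convex* if $\log F(e^s)$ is convex in $s$, allowing the value $+\infty$. For finite positive $F$, the deviation from log-convexity is
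$$\delta(F)=\sup\Big[\log F\big(e^{\sum_i\lambda_is^i}\big)-\sum_i\lambda_i\log F(e^{s^i})\Big],$$
where the supremum is over all finite convex combinations. Since $C$ is homogeneous, $\delta(C)$ is the least $\delta$ for which $\mathcal Q+\delta\mathbf 1$ contains the convex hull of $\mathcal Q$.

**Theorem 2.** *The following holds for every system.*

*(a) $P$ is log-convex if and only if every $\mathcal I_k(\cdot)$ is log-convex.*

*(b) If the coupling graph has no isolated user, then*
$$\tfrac12\max_k\delta(\underline{\mathcal I}_k)\le\delta(C)\le\max_k\delta(\underline{\mathcal I}_k).$$
*In that case, $\mathcal Q$ is convex if and only if every $\underline{\mathcal I}_k$ is log-convex.*

The "if" statements are Theorems 4 and 2 of [2]. The converses settle the case of finitely many receive strategies, such as antenna selection.

**Corollary 1.** *Consider a system without isolated users in which each $\mathcal I_k$ is a minimum of finitely many linear functions. Then $\mathcal Q$ is convex if and only if every $\underline{\mathcal I}_k$ is linear.*

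Thus the region is nonconvex as soon as one user benefits from switching receivers in the absence of noise.

Neither added axiom can be dropped from Theorem 2(a). For A6, take
$$\mathcal I_1=1+\sqrt{p_2p_3/(1+p_3)},\qquad \mathcal I_2=1+p_3,\qquad \mathcal I_3=1,$$
extended by A2. Then $P=\gamma_1(1+\sqrt{\gamma_2\gamma_3})+\gamma_2(1+\gamma_3)+\gamma_3$ is log-convex. But $\mathcal I_1$ is bounded and nonconstant in $p_3$, so it is not log-convex.

For A5, take $\mathcal I(p)=\mathbf 1+Wp$ with all entries of $W$ positive. Let $\Phi(p)=p+\psi(p)(e_1-e_2)$, where $\psi$ is smooth, small in $C^1$, and supported in a fixed ball inside the open orthant. The functions $p_k\mathcal I_k(\Phi(p))/\Phi_k(p)$ satisfy A1–A4 and A6. They give the same $P$, because the bijection $\Phi$ preserves total power. Large second derivatives of $\psi$ destroy their log-convexity. This example also shows that self-interference makes the ambiguity infinite-dimensional.

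## 4. SYSTEMS WITH THE SAME MINIMUM TOTAL POWER

It remains to determine which factors can occur in (3). Given two equivalent systems, we call a pair $\{k,l\}$ *reversed* if $a_{kl}\ne1$. A *subsystem* is obtained by switching off the other users.

**Theorem 3.** *If $\{k,l\}$ is reversed, then the subsystem of users $k,l$ is linear, and $\tilde V_{kl}=V_{lk}\ne V_{kl}$. In particular, $P$ determines a system uniquely unless some two-user subsystem is linear with $V_{kl}\neq V_{lk}$.*

For $K=2$ this is a complete answer: only linear systems have a dual different from themselves. For larger $K$ it leaves an important case open. If $\mathcal I_k(p,\sigma^2)=\underline{\mathcal I}_k(p)+\sigma^2$, as in the main example of [2], then all two-user subsystems are linear, even when the system is not. The next results cover this case.

**Definition 3.** A system is *regular* if each $\mathcal I_k$ is Lipschitz continuous in $p$ and is concave, convex, or *additive*, i.e., of the form $\underline{\mathcal I}_k(p)+\sigma^2$. The alternative may depend on $k$.

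This includes (1). It also includes every system whose functions are minima or maxima of compact families of linear functions, as for adaptive receivers and worst-case designs.

Put $r_{kl}=V_{kl}/V_{lk}$ for coupled pairs and $r_{kl}=1$ otherwise. We call $V$ *generic* if, for each $k$, the ratios $r_{kl}$ over the users $l$ coupled to $k$ are distinct and different from $1$. For a given coupling graph this excludes finitely many hypersurfaces of matrices. It does not otherwise restrict the shape of the functions.

**Theorem 4.** *Let $\mathcal I$ be a regular system with connected coupling graph and generic $V$. A system $\tilde{\mathcal I}\ne\mathcal I$ is equivalent to $\mathcal I$ if and only if*
$$\mathcal I(p)=\mathbf 1+Vp\quad\text{and}\quad\tilde{\mathcal I}(p)=\mathbf 1+V^Tp .$$

This does not contradict beamforming duality [3, 4]. A transmit beamformer affects the other users, so the downlink does not decouple into minimizations of the form (1).

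Some condition on $V$ is needed. Let $\alpha\neq\beta$ be positive and
$$\mathcal I_1=\alpha p_2+J,\qquad \mathcal I_2=\beta p_1+J,\qquad J=J(p_3,\dots,p_K,\sigma^2).\tag{4}$$
Let all other functions depend on $p_1,p_2$ only through $p_1+p_2$. At the optimum,
$$p_1+p_2=J\,\frac{\gamma_1+\gamma_2+(\alpha+\beta)\gamma_1\gamma_2}{1-\alpha\beta\gamma_1\gamma_2}.$$
Hence exchanging $\alpha$ and $\beta$ preserves $P$, however nonlinear the rest may be. This is a nonlinear version of the cut-transpose operation of [10, 11]. The total ambiguity still has a sharp bound.

**Theorem 5.** *A regular system of $K$ users is equivalent to at most $K!$ systems, including itself. The bound is attained for every $K$.*

## 5. CONCLUSIONS

Under A1–A6, the minimum total power determines the interference functions up to finitely many choices, and it is log-convex exactly when they are. For regular systems there are at most $K!$ choices. For regular connected systems with generic gains, duality occurs only in the linear model.

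We do not know whether regularity can be removed from Theorems 4 and 5. We have also not listed all equivalent systems for nongeneric $V$.

## Proofs

**Preliminaries.** We use the fixed point theory of [1], allowing zero targets. By A2 and A4, $\mathcal I_k(\mu p)<\mu\mathcal I_k(p)$ for $\mu>1$. For feasible $\gamma$, the iteration $p\mapsto\gamma\mathcal I(p)$ started at $0$ increases to a fixed point $p(\gamma)$. It lies below every $q$ with $q\ge\gamma\mathcal I(q)$, so it attains $P(\gamma)$.

Conversely, $q\le\gamma\mathcal I(q)$ implies $q\le p=p(\gamma)$. Otherwise $\mu=\max_{k:\gamma_k>0}q_k/p_k>1$, and a maximizing index gives the contradiction $q_k\le\gamma_k\mathcal I_k(\mu p)<\mu p_k$. In particular, the fixed point is unique.

For small $\epsilon>0$, the vector $2p(\gamma)+\epsilon\mathbf 1$ satisfies all constraints strictly. So nearby targets are feasible with bounded powers, and uniqueness implies that $p(\gamma)$ is continuous.

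Scaling $p$ to infinity shows that $\mathcal I_k$ may be replaced by $\underline{\mathcal I}_k$ in the definition of $C$. Equivalent systems have the same feasible targets, hence the same $C$. Their corresponding subsystems are equivalent, as is seen by setting targets to zero.

**Thm. 1.** Let $Y_k(x)\in[1,\infty]$ denote the infimum in (2). For $y>0$ and $w\ge0$ with $w_k=0$, put $q=y(te_k+w)$. By A2 and A5,
$$\gamma_k^t\mathcal I_k(q)=ty\,\mathcal I_k(w,1/y),\qquad \gamma_l^t\mathcal I_l(q)=yx_l\,\mathcal I_l\big(e_k+w/t,\,1/(ty)\big)\quad(l\ne k).$$
The last expression is at least $yv_l$ and tends to $yv_l$ as $t\to\infty$.

If $y<Y_k(x)$, take $w=v$. Then $q\le\gamma^t\mathcal I(q)$, so $P(\gamma^t)\ge ty$ for every $t$.

If $y>Y_k(x)$, then $\mathcal I_k(v,1/y)<1$ by A4. Choose $w_l>v_l$ for $l\neq k$ such that $\mathcal I_k(w,1/y)\le1$. Then $q\ge\gamma^t\mathcal I(q)$ for large $t$, so $P(\gamma^t)\le ty+O(1)$. This proves the first limit.

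For $c>0$ we have $\gamma^t(x)/c=\gamma^{t/c}(x/c^2)$. If $c^2>\underline{\mathcal I}_k(v)$, then $Y_k(x/c^2)<\infty$, so $C(\gamma^t)<c$ for large $t$. If $c^2<\underline{\mathcal I}_k(v)$, then $Y_k(x/c^2)=\infty$. The lower bound above then holds for all $y$, so $\gamma^t/c$ is infeasible and $C(\gamma^t)\ge c$. This proves the second limit.

By continuity and monotonicity,
$$Y_k(x)\le y\iff\mathcal I_k(v,1/y)\le1\iff\mathcal I_k(yv)\le y.\tag{5}$$
Thus $P$ determines the unit sublevel set of the homogeneous function $(x,\sigma^2)\mapsto\mathcal I_k((V_{lk}x_l)_l,\sigma^2)$ on the open orthant. It therefore determines the function itself, including its boundary values.

Evaluation at $(e_l,0)$ gives $V_{kl}V_{lk}=\tilde V_{kl}\tilde V_{lk}$. Hence the coupling graphs agree and $a_{kl}a_{lk}=1$. Substituting $x_l=p_l/\tilde V_{lk}$ for the users coupled to $k$ gives (3). ∎

**Thm. 2.** (a) Let $P$ be log-convex. Since $\log\gamma^t$ is affine in $\xi=\log x$, the first limit in (2) shows that $\log Y_k(e^\xi)$ is convex. Only the coordinates $l$ coupled to $k$ matter. On these, consider the affine bijection $(\xi,\eta)\mapsto(s,\eta)$ with $s_l=\xi_l+\eta+\log V_{lk}$. By (5), it maps the epigraph of $\log Y_k(e^\xi)$ onto the epigraph of $\log\mathcal I_k(e^s)$. So $\mathcal I_k$ is log-convex.

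Conversely, let all $\mathcal I_k$ be log-convex. As in [2], a weighted geometric mean of feasible allocations is feasible for the same mean of the targets. Hölder's inequality then gives log-convexity of $P$.

(b) All $\underline{\mathcal I}_k$ are positive on the open orthant. So is $C$, because $C(\gamma)^2\ge\gamma_k\gamma_lV_{kl}V_{lk}$. The second limit in (2) gives $\delta(\underline{\mathcal I}_k)\le2\delta(C)$.

For the upper bound, let $\delta=\max_k\delta(\underline{\mathcal I}_k)$. Choose $p^i>0$ with $\gamma^i\underline{\mathcal I}(p^i)\le(1+\epsilon)C(\gamma^i)p^i$. The geometric means $\gamma,p$ with weights $\lambda_i$ satisfy
$$\gamma\,\underline{\mathcal I}(p)\le e^\delta(1+\epsilon)\prod_iC(\gamma^i)^{\lambda_i}\,p .$$
Letting $\epsilon\to0$ gives $\delta(C)\le\delta$. ∎

**Cor. 1.** Nonnegative linear functions are log-convex, so the condition is sufficient. Now let $\underline{\mathcal I}_k$ be log-convex and fix $p>0$. A subgradient of $\log\underline{\mathcal I}_k(e^s)$ gives a smooth minorant of $\underline{\mathcal I}_k$ that touches it at $p$. All linear forms attaining the minimum at $p$ have the gradient of this minorant, so they coincide. The sets where the distinct forms attain the minimum therefore partition the open orthant into finitely many relatively closed sets. By connectedness, only one is nonempty. ∎

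The remaining proofs rest on a functional equation.

**Lemma 1.** *Let $f,g$ be continuous and nondecreasing on $[0,\infty)$ with $f(0)=g(0)=1$, and let $0<a\ne1$. Suppose that every $(t,u)>0$, and also every $(\tilde t,\tilde u)>0$, extends to a positive solution of*
$$\frac t{f(u)}=\frac{\tilde t}{f(a\tilde u)},\qquad\frac u{g(t)}=\frac{\tilde u}{g(\tilde t/a)},\qquad t+u=\tilde t+\tilde u.\tag{6}$$
*Then $f(u)=1+cu$ and $g(t)=1+act$ for some $c\ge0$.*

*Proof.* Fix $t$, choose a solution for each $u$, and let $u\to0$. Since $\tilde t\le t+u$, the second equation gives $\tilde u=O(u)$. Hence $\tilde t\to t$ and $\tilde u/u\to b(t):=g(t/a)/g(t)$. The other two equations give $t\,[f(u)-f(a\tilde u)]=f(u)(\tilde u-u)$, so
$$\frac{f(u)-f(a\tilde u)}u\to\frac{b(t)-1}t.\tag{7}$$

We first show that $f'(0)$ exists and is finite. For this step we may assume $a<1$, since the hypothesis is invariant under $(f,g,a)\mapsto(f(a\,\cdot),g(\cdot/a),1/a)$. Fix $t$ so small that $ab(t)<1$, and put $u'=a\tilde u$. There is a $\theta<1$ with $u'\le\theta u$ for all small $u$. By (7), the quotient $(f(u)-f(u'))/(u-u')$ has a finite limit. Iterating $u\mapsto u'$ and telescoping shows that $(f(u)-1)/u$ has the same limit.

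Return to arbitrary $a$, and let $c=f'(0)\ge0$. For every $t$, (7) now reads $c(1-ab(t))=(b(t)-1)/t$, that is,
$$b(t)=\frac{1+ct}{1+act}.$$
Thus $g(t)/(1+act)$ is invariant under $t\mapsto t/a$. By continuity at $0$, it equals $1$. The hypothesis is also invariant under $(f,g,a)\mapsto(g,f,1/a)$, so $f$ is affine too. ∎

**Thm. 3.** Restrict to users $k,l$, and put $f(u)=\mathcal I_k(ue_l)$, $g(t)=\mathcal I_l(te_k)$ and $a=a_{kl}$. In either system, every positive allocation is the optimum for the SINRs it produces. So equivalence and (3) give the hypothesis of Lemma 1. Hence $f$ and $g$ are affine. Their slopes are $V_{kl}$ and $V_{lk}$, and $a=V_{lk}/V_{kl}$. If no pair is reversed, then $\tilde{\mathcal I}=\mathcal I$ by (3). ∎

Thus $a_{kl}=r_{lk}$ for every reversed pair. In the next three lemmas, $\mathcal I$ and $\tilde{\mathcal I}$ are equivalent systems. By (3), regularity passes to equivalent systems, and it clearly passes to subsystems.

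**Lemma 2.** *Let $K=3$, let all pairs be coupled, and let some $\underline{\mathcal I}_k$ be linear. Then $\tau=a_{12}a_{23}a_{31}$ equals $1$ or $r_{21}r_{32}r_{13}$.*

*Proof.* By cyclic symmetry, assume that $\underline{\mathcal I}_3$ is linear. We let user 3 play the role of the noise.

For $\gamma>0$, Brouwer's theorem on the simplex gives $q\ne0$ and $\lambda>0$ with $\gamma\underline{\mathcal I}(q)=\lambda q$. Since $\underline{\mathcal I}_k(q)\ge V_{kl}q_l$, we have $q>0$. Any positive eigenvector has $\lambda=C(\gamma)$. Indeed, every $p>0$ can be scaled so that $p\ge q$ with equality in some coordinate $k$, and then $\gamma_k\underline{\mathcal I}_k(p)/p_k\ge\lambda$.

Since $C=\tilde C$, each $p>0$ with $p_3=1$ therefore has a partner $\tilde p>0$ with $\tilde p_3=1$ and
$$p_k/\underline{\mathcal I}_k(p)=\tilde p_k/\underline{\tilde{\mathcal I}}_k(\tilde p),\qquad k=1,2,3,\tag{8}$$
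and vice versa. Put $(t,u)=(V_{31}p_1,V_{32}p_2)$, $(\tilde t,\tilde u)=(\tilde V_{31}\tilde p_1,\tilde V_{32}\tilde p_2)$, and
$$f(u)=\underline{\mathcal I}_1(0,u/V_{32},1)/V_{13},\qquad g(t)=\underline{\mathcal I}_2(t/V_{31},0,1)/V_{23}.$$
By (3), $\underline{\tilde{\mathcal I}}_1(\tilde p)=\tilde V_{13}f(\tau\tilde u)$ and $\underline{\tilde{\mathcal I}}_2(\tilde p)=\tilde V_{23}g(\tilde t/\tau)$. Because $\tilde V_{k3}\tilde V_{3k}=V_{k3}V_{3k}$, the equations (8) become (6) with $a=\tau$.

If $\tau\ne1$, Lemma 1 shows that $\tau$ is the slope of $g$ divided by the slope of $f$. Computed at infinity, these slopes are $V_{21}/(V_{31}V_{23})$ and $V_{12}/(V_{32}V_{13})$. ∎

**Lemma 3.** *Let $\mathcal I$ be regular, fix $j$, and put $D(y)=\lim_{\epsilon\downarrow0}(\mathcal I_j(\epsilon y)-1)/\epsilon$ for $y\geq 0$. If $\{j,l\}$ is reversed, then $E(y)=D(y)-\sum_mV_{jm}y_m$ does not depend on $y_l$. If all coupled pairs containing $j$ are reversed, then $\mathcal I_j$ is linear.*

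*Proof.* By regularity, $D$ exists and is Lipschitz. For $l\ne j$ put $b_l=\tilde{\mathcal I}_l(e_j)/\mathcal I_l(e_j)$ and $\rho_l=a_{jl}b_l$. If $\{j,l\}$ is not reversed, then $b_l=\rho_l=1$. If it is reversed, Theorem 3 gives
$$b_l=\frac{1+V_{jl}}{1+V_{lj}},\qquad\rho_l=\frac{V_{lj}(1+V_{jl})}{V_{jl}(1+V_{lj})}\ne1.$$
In both cases,
$$b_l+V_{jl}\rho_l=1+V_{jl}.\tag{9}$$

Take the targets $\gamma_j=1$ and $\gamma_l=\epsilon y_l/\mathcal I_l(e_j)$ for $l\neq j$. As $\epsilon\to0$, both optimal allocations tend to $e_j$. Hence $p_l=\epsilon y_l+o(\epsilon)$ and $\tilde p_l=\epsilon b_ly_l+o(\epsilon)$. Lipschitz continuity gives $p_j=1+\epsilon D(y)+o(\epsilon)$ and $\tilde p_j=1+\epsilon D(\rho y)+o(\epsilon)$. Equality of the total powers yields
$$\sum_{l\ne j}y_l+D(y)=\sum_{l\neq j}b_ly_l+D(\rho y).$$
By (9), this says $E(y)=E(\rho y)$.

Let $L$ be a Lipschitz constant of $E$. If $y,y'$ differ only in coordinate $l$, then $|E(y)-E(y')|\le L\rho_l^n|y_l-y_l'|$ for all $n\in\mathbb Z$. For $\rho_l\ne1$ this forces $E(y)=E(y')$.

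If all coupled pairs at $j$ are reversed, then $E\equiv E(0)=0$. In the additive case, $\mathcal I_j=1+D$ is then linear. In the concave case, superadditivity and the tangent inequality give
$$1+\sum_lV_{jl}p_l\le\mathcal I_j(p)\le1+D(p),$$
and the two bounds coincide. In the convex case both inequalities are reversed. ∎

**Lemma 4.** *Let $K=3$, let $\mathcal I$ be regular, and let $\{1,2\}$ be reversed.*

*(a) If no other pair is reversed, then $r_{13}=r_{23}$.*

*(b) If $\{1,3\}$ is reversed and $\{2,3\}$ is not, then $r_{12}=r_{13}$ or $r_{23}=1$.*

*Proof.* We begin with (b). If users 2 and 3 are not coupled, then $r_{23}=1$. Otherwise Lemma 2 applies, because $\mathcal I_1$ is linear by Lemma 3. It gives $r_{21}r_{13}\in\{1,\ r_{21}r_{32}r_{13}\}$, as claimed.

We prove (a) in three steps.

*Step 1.* We claim that there are constants $d_1,d_2\ge0$ such that
$$\mathcal I_1(p)=1+V_{12}p_2+d_1p_3+o(p_3),\qquad\mathcal I_2(p)=1+V_{21}p_1+d_2p_3+o(p_3)\tag{10}$$
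as $p_3\to0$, locally uniformly in $p_1,p_2>0$.

Put $\phi(u,s)=\mathcal I_1(0,u,s)-1-V_{12}u$. Theorem 3 gives $\phi(u,0)=0$. In the additive case, Lemma 3 gives $\phi(u,s)=V_{13}s$.

In the concave case, $\phi(u,s)/s$ is bounded and monotone in $s$, so it has a limit $d(u)$ as $s\to0$. Given $u,u'>0$, write $u=\lambda u'+(1-\lambda)u''$ with $0<\lambda<1$ and $u''\ge0$. Then $\phi(u,\lambda s)\ge\lambda\phi(u',s)$, so $d(u)\ge d(u')$. Thus $d$ is constant, and Dini's theorem gives local uniformity. The convex case and $\mathcal I_2$ are treated in the same way.

By (3), the expansion (10) also holds for $\tilde{\mathcal I}$, with $V_{12}$ and $V_{21}$ exchanged. Moreover, $\tilde{\mathcal I}_3=\mathcal I_3$.

*Step 2.* Take feasible positive targets for users 1 and 2, and let $\gamma_3=\epsilon\to0$. The optimal allocations satisfy $\tilde p_k\mathcal I_k(p)=p_k\tilde{\mathcal I}_k(\tilde p)$. Add these identities for $k=1,2$, insert (10), and use $P=\tilde P$. The terms containing $V_{12}$ and $V_{21}$ cancel, leaving
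$$p_3(1+d_1\tilde p_1+d_2\tilde p_2)=\tilde p_3(1+d_1p_1+d_2p_2)+o(\epsilon).$$
Divide by $\epsilon$ and pass to the limit. The function
$$R(p_1,p_2)=\frac{\mathcal I_3(p_1,p_2,0)}{1+d_1p_1+d_2p_2}$$
then takes the same value at corresponding optima $p,\tilde p$ of the two-user subsystems.

These optima have a common sum $S$ and satisfy $\tilde p_1(1+V_{12}p_2)=p_1(1+V_{21}\tilde p_2)$. Using $S(\tilde p_1-p_1)=\tilde p_1p_2-p_1\tilde p_2$, we obtain
$$\frac{\tilde p_1}{\tilde p_2}=\frac{1+V_{21}S}{1+V_{12}S}\cdot\frac{p_1}{p_2}.$$
The factor differs from $1$. Iterating $p\mapsto\tilde p$ therefore drives every interior point of the segment $p_1+p_2=S$ to the same endpoint. So $R$ is constant on this segment, and $\mathcal I_3$ is affine on it. Dividing by $S$ and letting $S\to\infty$ shows that $\underline{\mathcal I}_3$ is linear.

*Step 3.* If user 3 is coupled to both others, Lemma 2 applies with $\tau=r_{21}\ne1$ and gives $r_{32}r_{13}=1$. If it is coupled to neither, both ratios equal $1$.

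By symmetry, it remains to treat the case where user 3 is coupled only to user 1. Then $\mathcal I_2=1+V_{21}p_1$ and $d_2=0$. Hence $R(0,S)=1$, so $R\equiv1$ and $\mathcal I_3=1+V_{31}p_1$. For the targets $(\epsilon,u,w)$ we obtain
$$P=u+w+\epsilon\,\mathcal I_1(0,u,w)\,(1+V_{21}u+V_{31}w)+o(\epsilon),$$
$$\tilde P=u+w+\epsilon\,\mathcal I_1(0,r_{21}u,w)\,(1+V_{12}u+V_{31}w)+o(\epsilon).$$
Thus $\mathcal I_1(0,u,w)/(1+V_{12}u+V_{31}w)$ is invariant under $u\mapsto r_{21}u$. By A1 and A2 it tends to $1$ as $u\to\infty$, so it is identically $1$. Hence $V_{13}=V_{31}$, and $r_{13}=1=r_{23}$. ∎

**Thm. 4.** Sufficiency is the classical duality. With $\Gamma=\operatorname{diag}(\gamma)$ and $\gamma>0$, the spectral radius of $\Gamma V$ and the sum $\mathbf 1^T(\Gamma^{-1}-V)^{-1}\mathbf 1$ are unchanged when $V$ is transposed.

For necessity, some pair is reversed, since $\tilde{\mathcal I}\ne\mathcal I$. Let $\{k,l\}$ be any reversed pair, and suppose that $\{k,m\}$ is coupled but not reversed. Apply Lemma 4 to the subsystem of users $k,l,m$.

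- If $\{l,m\}$ is not reversed, part (a) gives $r_{mk}=r_{ml}$. This contradicts genericity, whether or not $l$ and $m$ are coupled.
- If $\{l,m\}$ is reversed, part (b) gives $r_{lk}=r_{lm}$ or $r_{km}=1$. Both contradict genericity.

So every coupled pair that meets a reversed pair is reversed. By connectedness, all coupled pairs are reversed. Lemma 3 shows that $\mathcal I$ is linear, and (3) with Theorem 3 gives $\tilde{\mathcal I}(p)=\mathbf 1+V^Tp$. ∎

**Thm. 5.** We use induction on $K$; the case $K=1$ is trivial. By Theorems 1 and 3, a system equivalent to $\mathcal I$ is determined by its set of reversed pairs. There are at most $(K-1)!$ possible restrictions to the first $K-1$ users. Fix one of them. Each system with this restriction is determined by the set
$$A=\{k<K:\{k,K\}\text{ is reversed relative to }\mathcal I\}.$$
It suffices to show that at most $K$ sets $A$ occur.

We use the following case of the Sauer–Shelah lemma [12]: a family of more than $n+1$ subsets of an $n$-element set realizes all four membership patterns on some two elements. Suppose that more than $K$ sets occur, and let $k,l$ be two such elements.

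Choose two systems with $l\notin A$ that differ in the membership of $k$. Between these two systems, $\{k,K\}$ is the only reversed pair among users $k,K,l$. Lemma 4(a) gives $r'_{kl}=r_{Kl}$, where $r'_{kl}$ is the ratio in the fixed restriction and $r_{Kl}$ is the ratio in $\mathcal I$. Repeating the argument with $l\in A$ gives $r'_{kl}=1/r_{Kl}$. Hence $r_{Kl}=1$. By Theorem 3, the pair $\{l,K\}$ can then never be reversed, a contradiction.

For sharpness, fix distinct $\alpha,\beta>0$. For each linear order $\prec$ of the users, put
$$\mathcal I_k(p)=1+\alpha\sum_{l\succ k}p_l+\beta\sum_{l\prec k}p_l .$$
Two consecutive users have the form (4), and all others see only their sum. Exchanging them in the order therefore preserves $P$. Such exchanges generate all orders, so these $K!$ distinct systems are equivalent. ∎

## 6. REFERENCES

[1] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Select. Areas Commun.*, vol. 13, no. 7, 1995.

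[2] H. Boche, M. Schubert, S. Stańczak, and M. Wiczanowski, "An axiomatic approach to resource allocation and interference balancing," in *Proc. IEEE ICASSP*, 2005.

[3] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Select. Areas Commun.*, vol. 16, no. 8, 1998.

[4] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Trans. Veh. Technol.*, vol. 53, no. 1, 2004.

[5] H. Boche and M. Schubert, "A calculus for log-convex interference functions," *IEEE Trans. Inform. Theory*, vol. 54, no. 12, 2008.

[6] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[7] S. Stańczak and H. Boche, "On the convexity of feasible QoS regions," *IEEE Trans. Inform. Theory*, vol. 53, no. 2, 2007.

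[8] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[9] R. Loewy, "Principal minors and diagonal similarity of matrices," *Linear Algebra Appl.*, vol. 78, 1986.

[10] A. Al Ahmadieh, "The fiber of the principal minor map," arXiv:2309.00806, 2023.

[11] A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj, "Characterizing and testing principal minor equivalence of matrices," arXiv:2410.01961, 2024.

[12] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.
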